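\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\underline{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The cost of global optimality in tensor decomposition\\ with generalized lasso constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized tensor decomposition of Madrid-Padilla and Scott fits smooth factors by a local search. We determine the worst-case cost of solving its constrained rank-1 problem to within a factor $1-\eps$ of the global optimum. Suppose that each mode has length $n$ and a trend filtering constraint of fixed order $k$ and normalized radius $V$, and let $s=(V/\sqrt{\eps})^{1/(k+1)}\ge1$. Then time $(n/\eps)^{O(s)}$ suffices. Under the Gap Exponential Time Hypothesis (Gap-ETH), time $n^{\Omega(s)}$ is necessary. This holds for fixed $V$ and $\eps$, with $\eps$ small and $s$ large, and also for fixed $V$ and $\eps=n^{-\beta}$ with $0<\beta\le k+1$. In the first of these regimes we also show, with no complexity hypothesis, that the original block-coordinate algorithm needs $n^{\Theta(s)}$ sweeps in total when it is restarted from data-independent points. Spatial penalties behave differently. For the fused lasso on a square grid with any fixed radius, there is a quasi-polynomial approximation scheme, but under Gap-ETH there is no polynomial one.
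\end{abstract}

\section{Introduction}

\subsection{Smoothness and computation in multiway arrays}

Smoothness constraints greatly reduce the statistical size of a tensor decomposition. A factor with bounded total variation can be described, to a given accuracy, by a number of parameters that does not grow with its length. One might hope for a similar reduction in computation, so that the best smooth decomposition would be easy to find even though the unconstrained problem is hard.

We study this question for the penalized tensor decomposition (PTD) of \citet{mps}. Given $\Y\in\R^{n\times n\times n}$, their constrained rank-1 problem is
\begin{equation}\label{problem}
\OPT=\max_{u,v,w\in K}\ \Y\times_1u\times_2v\times_3w,
\qquad
K=\{u\in\R^n:\|u\|_2\le1,\ \|Du\|_1\le c\},
\end{equation}
where $D$ is a difference matrix. They show how to carry out each block-coordinate update, and they analyze one sweep from good initial values. They also point out that only a local optimum can be expected. Our goal is to find out how far this last guarantee can be improved, and at what price.

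For trend filtering of order $k$ and relative error $\eps$, the answer is governed by
\begin{equation}\label{exponent}
s=\left(\frac{V}{\sqrt\eps}\right)^{1/(k+1)},\qquad V=c\,n^{k+1/2}.
\end{equation}
For fixed $V$ and $\eps$ we give a polynomial-time algorithm whose degree is $O(1+s)$. Our main result is that, under Gap-ETH, degree $\Omega(s)$ is necessary once $\eps$ is below and $s$ is above suitable constants. Hence the dependence on the radius and on the accuracy is sharp for every order $k$. In particular, no algorithm runs in time $f(V,\eps)\,n^{O(1)}$, whatever the function $f$. We prove the same exponent unconditionally for the PTD algorithm with data-independent restarts. We also show that, under Gap-ETH, polynomial time is lost altogether for the fused lasso on a two-dimensional grid.

\subsection{Relation to previous work}

PTD extends the penalized matrix decomposition of \citet{witten} and the sparse tensor decomposition of \citet{allen} to the penalties of \citet{tibtaylor}. Without constraints, best rank-1 approximation is NP-hard \citep{hillar}. That result applies to (\ref{problem}) when the constraint on $Du$ is vacuous, which requires $V$ to grow polynomially with $n$. For sparse rather than smooth factors, worst-case approximability was studied by \citet{chan}. We know of no earlier approximation scheme, and no earlier worst-case lower bound, for (\ref{problem}) with bounded $V$.

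The closest algorithms enumerate a finite set of candidates. An $\ell_2$ net of $K$ has size independent of $n$, but its error is proportional to the unconstrained spectral norm of $\Y$, which can be far larger than $\OPT$. Nets for $\ell_1$ balls, obtained by Maurey's sampling argument, give approximation schemes on the simplex \citep{deklerk} and for many operator norms \citep{brandao}. We use this second method for graphs, together with the tree decompositions of \citet{racke} and \citet{hhr}. For trend filtering it is wasteful: independent sampling uses about $V^2/\eps=s^{2k+2}$ knots to reach the accuracy that we obtain with $O(s)$. We instead combine an adaptive partition, as in \citet{birman}, with moment matching. The square root of $\eps$ has the same origin as in the approximation of convex bodies by polytopes \citep{dudley}.

On the side of lower bounds, \citet{aim} proved quasi-polynomial hardness for free games, which are bilinear problems over products of simplices. Grouping the variables of a constraint satisfaction problem to obtain tight exponents under Gap-ETH is also an established technique \citep{cohenaddad,manurangsi}. We borrow both ideas. The new ingredient is geometric. We find a product of $\Omega(s)$ large simplices in a cap of $K$ of depth $\eps$, and we bound the distance to this product from every other point of $K$.

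\subsection{Basic definitions}

We write $[n]=\{1,\dots,n\}$ and $\Y(u,v,w)=\Y\times_1u\times_2v\times_3w$. The constant unit vector is $\iota=n^{-1/2}(1,\dots,1)^T$. For trend filtering of order $k\ge0$,
\begin{equation}\label{diff}
(Du)_t=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}u_{t-j},\qquad t=k+2,\dots,n .
\end{equation}
The case $k=0$ is the fused lasso. A \emph{knot} of $u$ is an index with $(Du)_t\ne0$. If $u_i=n^{-1/2}f(i/n)$, then $V$ plays the role of a bound on the total variation of $f^{(k)}$. The same normalization appears in the convergence theorem of \citet{mps}.

For a graph, $D$ is the oriented incidence matrix and $\partial S$ is the set of edges leaving a vertex set $S$. Constants may depend on $k$ throughout. Inputs and fixed parameters are rational, and upper bounds on running time omit a factor polynomial in the input length.

\subsection{Outline}

Section 2 defines the approximation problem and states the complexity hypothesis. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 describes what remains open. All proofs are in the appendix.

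\section{Approximate penalized tensor decompositions}

A triple in $K^3$ is \emph{$\eps$-optimal} if its objective value is at least $(1-\eps)\OPT$. Since $D\iota=0$, every point of $K$ lies on a segment between two unit vectors of $K$. By multilinearity, any feasible triple can therefore be replaced by a triple of feasible unit vectors with no loss. Thus (\ref{problem}) has the same value as its unit-norm version, and $\OPT^2$ is the largest sum of squares explained by a smooth rank-1 fit.

Algorithm 1 of \citet{mps} starts from a pair $(v^0,w^0)$. Each \emph{sweep} maximizes the objective over $u\in K$, then over $v\in K$, and then over $w\in K$. To make this fully specified, we let ties be broken by any fixed rule that depends only on the set of maximizers, and we let an update with identically zero objective return $0$. Taking the maximizer of least norm is one such rule.

Gap-ETH \citep{dinur,mr} asserts that exponential time is needed, even with randomization, to tell satisfiable 3-CNF formulas from those in which every assignment violates a fixed fraction of the clauses. One may assume that each variable occurs in a bounded number of clauses; see \citet{manurangsi}. Joining each clause to its variables gives the form that we use.

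\medskip\noindent\textbf{Hypothesis (Gap-ETH).}
\emph{An instance is a bipartite graph with $M$ edges, maximum degree at most $\Delta$ and no isolated vertices, together with a relation on $[8]\times[8]$ for each edge. Its value is the largest fraction of relations satisfied by an assignment of elements of $[8]$ to the vertices. There are constants $\Delta$, $\gamma\in(0,1)$ and $\delta_0>0$ such that no algorithm distinguishes value $1$ from value at most $1-\gamma$ in time $O(2^{\delta_0M})$.}

\section{Solution algorithms}

\subsection{Trend filtering constraints}

Our first result is that a fixed list of starting points turns the PTD algorithm into an approximation scheme.

\begin{theorem}\label{thm:upper}
Let $D$ be the trend filtering matrix of order $k$, let $0<\eps<1$, and suppose that $s\ge1$. In time $(n/\eps)^{O(s)}$ one can construct a list $\mathcal N\subset K$, not depending on $\Y$, of vectors with $O(s)$ knots, such that for every $\Y$:
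\begin{enumerate}
\item[(a)] some triple in $\mathcal N^3$ is $\eps$-optimal;
\item[(b)] one sweep from some pair $(v^0,w^0)\in\mathcal N^2$ ends at an $\eps$-optimal triple.
\end{enumerate}
\end{theorem}

The case $s<1$ is covered by decreasing $\eps$ to $V^2$. To see where the exponent comes from, divide the axis into $O(m)$ cells, each either a single point or a short interval carrying little of $\|Du\|_1$. Within each cell, the knots of $u$ can be consolidated while preserving their total mass and their first $k+1$ moments. This moves $u$ by $O(V/m^{k+1})$. One further linear equation makes the move orthogonal to $u$, so the norm grows only by $O(V^2/m^{2k+2})$. This is of order $\eps$ when $m$ is of order $s$.

\subsection{Graph constraints}

For a connected graph $G$ on $n$ vertices, the analogue of $V$ is
\[
V_G=c\max_{\emptyset\ne S\subsetneq[n]}\frac{\sqrt{|S|(n-|S|)/n}}{|\partial S|}.
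\]
On a path $V_G\le V/2$. On a square grid $V_G\le c$, because $|\partial S|^2\ge\min(|S|,n-|S|)$ there \citep{bollobas}.

\begin{theorem}\label{thm:graph}
If $D$ is the incidence matrix of any connected graph and $0<\eps<1$, then an $\eps$-optimal triple can be found in time $\exp\{O((1+V_G)^6\eps^{-2}\log^{20}n)\}$.
\end{theorem}

\section{Complexity analysis}

\subsection{Arbitrary algorithms}

We now state our main result, which shows that the exponent in Theorem \ref{thm:upper} has the right order.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH and let $D$ be the trend filtering matrix of order $k$. There are constants $a,\eps_0,s_0>0$, depending only on $k$ and on the constants in the hypothesis, such that no algorithm finds an $\eps$-optimal triple in time $O(n^{as})$ in either of the following cases:
\begin{enumerate}
\item[(i)] $V>0$ and $\eps\in(0,\eps_0]$ are fixed, and $s\ge s_0$;
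\item[(ii)] $V>0$ is fixed and $\eps=n^{-\beta}$ for a fixed $\beta\in(0,k+1]$.
\end{enumerate}
This holds even for tensors whose entries have $O(\log n)$ bits and do not depend on the third index.
\end{theorem}

In both cases Theorem \ref{thm:upper} gives time $n^{O(s)}$. The optimal exponent is therefore of order $V\eps^{-1/2}$ for the fused lasso, $V^{1/2}\eps^{-1/4}$ for linear trend filtering, and $V^{1/3}\eps^{-1/6}$ for quadratic trend filtering. The last sentence of the theorem means that the same exponent governs the matrix version of (\ref{problem}). For matrices, then, the smoothness constraints are the source of the difficulty, since the unconstrained problem is a singular value computation.

The proof uses factors made of $m$ B-spline bumps, with $m$ of order $s$. Each bump can be shifted to any of $n^{\Omega(1)}$ nearby positions. These shifts barely change the factor in $\ell_2$, but a linear function of $Du$ can read them exactly. A smooth factor can thus store $\Omega(s\log n)$ bits, and we arrange that these bits affect the objective by more than $\eps$.

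\subsection{Block-coordinate ascent with restarts}

For the PTD algorithm itself, no hypothesis is needed.

\begin{theorem}\label{thm:restart}
Let $D$ be the trend filtering matrix of order $k$. There are constants $a,\eps_0,s_0>0$, depending only on $k$, with the following property. Fix $V>0$ and $\eps\in(0,\eps_0]$ with $s\ge s_0$. For all large $n$ there is a random tensor $\Y$ such that, if the algorithm of Section 2 is run for $n^{as}$ sweeps from each of at most $n^{as}$ starting pairs in $\R^n\times\R^n$ chosen independently of $\Y$, then
\[
\mathrm P(\text{some sweep ends at an $\eps$-optimal triple})\le n^{-as}.
\]
\end{theorem}

Together with Theorem \ref{thm:upper}(b), this shows that $n^{\Theta(s)}$ sweeps in total are necessary and sufficient with data-independent starts. Running more than one sweep per start can improve only the constant in the exponent. The example uses the fact that $u$ is updated first. Other update orders, and starts computed from the data, are covered by Theorem \ref{thm:lower} but not by Theorem \ref{thm:restart}.

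\subsection{Spatial penalties}

\citet{mps} also propose graph incidence matrices as penalties. For these, no fixed radius, however small, gives a polynomial-time scheme.

\begin{theorem}\label{thm:grid}
Assume Gap-ETH and let $D$ be the incidence matrix of the $\sqrt n\times\sqrt n$ grid. For every fixed $c>0$ there are $\eps>0$ and $a>0$ such that no algorithm finds an $\eps$-optimal triple in time $O(n^{a\log n})$.
\end{theorem}

By Theorem \ref{thm:graph}, the complexity on the grid is therefore quasi-polynomial. The difference from the line is that the boundary of a single region in the plane can record arbitrarily many independent choices of position, at almost no cost in perimeter.

\section{Discussion}

Under trend filtering constraints of bounded radius, the local guarantee for PTD can be upgraded to a global one in polynomial time. Under Gap-ETH, and in the regimes of Theorem \ref{thm:lower}, the best exponent has order $(V/\sqrt\eps)^{1/(k+1)}$. It is attained by restarting the original algorithm from a fixed list of splines.

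These are worst-case results with unoptimized constants. They do not conflict with the good behavior of PTD on a strong rank-1 signal in Gaussian noise. We have not determined the complexity when $V$ grows with $n$, nor the correct power of $\log n$ on the grid. We have also not treated multiple factors, or the formulation in which the penalties enter the objective.

\appendix
\section{Proof of technical results}

\subsection{Proof of Theorem \ref{thm:upper}}

For $t\in[n]$, let $\psi_t(i)=\binom{i-t+k}{k}$ if $i\ge t$, and $\psi_t(i)=0$ otherwise. Every $u$ has the expansion $u=\sum_{t=1}^nz_t\psi_t$, where $z_t$ is given by the formula (\ref{diff}) with $u_i=0$ for $i\le0$. In particular $z_t=(Du)_t$ for $t\ge k+2$, and $|z_t|\le2^{k+1}$ if $u\in K$.

\begin{lemma}\label{lem:knots}
Let $u\in K$, $x\in\R^n$, and let $m\ge1$ be an integer. There is a vector $u'$ with at most $q=(k+2)(4m+1)+1$ knots such that
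\[
\ip{x}{u'}\ge\ip xu,\qquad \|Du'\|_1=\|Du\|_1,\qquad \|u'\|_2^2\le1+4V^2/m^{2k+2}.
\]
\end{lemma}

\begin{proof}
The partial sums of $|z_t|/c+1/n$ over $t=k+2,\dots,n$ are at most $2$. Mark the indices at which the integer part of $m$ times the partial sum increases. There are at most $2m$ of them. Make each marked index a cell, and make each maximal run of unmarked indices a cell. There are at most $4m+1$ cells, and every unmarked cell $I$ satisfies $|I|\le n/m$ and $\sum_{t\in I}|z_t|\le c/m$.

Consider the vectors $u'=u+\sum_{t\ge k+2}(z_t'-z_t)\psi_t$ in which each $z'_t$ is a nonnegative multiple of $z_t$, subject to $\ip{u}{u'-u}=0$ and, for every cell $I$,
\[
\sum_{t\in I}|z'_t|=\sum_{t\in I}|z_t|,\qquad
\sum_{t\in I}(z'_t-z_t)\,t^j=0\quad(j=0,\dots,k).
\]
Because the signs are fixed, these are at most $q$ linear equations on an orthant. They define a bounded polytope containing $z$. The affine function $\ip{x}{u'}$ is maximized at a vertex, and a vertex has at most $q$ nonzero coordinates.

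It remains to bound the norm. On marked cells $z'=z$. For an unmarked cell $I$, the sum $\sum_{t\in I}(z'_t-z_t)\psi_t(i)$ vanishes for $i<\min I$. It also vanishes for $i>\max I$, where $\psi_t(i)$ is a polynomial of degree $k$ in $t$. For $i\in I$ it is at most $2(c/m)(n/m)^k$ in absolute value, since $0\le\psi_t(i)\le|I|^k$. The cells are disjoint, so $\|u'-u\|_2\le2V/m^{k+1}$. The claim follows from $\ip{u}{u'-u}=0$.
\end{proof}

Put $\eps'=\eps/3$, $m=\lceil(2V/\sqrt{\eps'})^{1/(k+1)}\rceil=O(s)$ and $\rho=\eps'^2/(4n^{k+2})$. Let $\mathcal N$ consist of the vectors of $K$ whose coefficients $z_t$ are integer multiples of $\rho$, with at most $q+k+1$ of them nonzero. Since $|z_t|\le 2^{k+1}$, this list can be enumerated in time $(n/\eps)^{O(s)}$. We claim that
\begin{equation}\label{support}
\max_{u\in\mathcal N}\ip xu\ge(1-\eps')\max_{u\in K}\ip xu\qquad\text{for all }x\in\R^n.
\end{equation}
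Apply Lemma \ref{lem:knots} to a maximizer $u$ over $K$, so that $u'\in(1+\eps'/2)K$. Multiply $u'$ by $(1-\eps'/4)/(1+\eps'/2)$, and round its nonzero coefficients to multiples of $\rho$. The rounding error $e$ satisfies $\|e\|_2\le n^{k+3/2}\rho$ and $\|De\|_1\le n\rho$. Since $s\ge1$ gives $c\ge\sqrt\eps\,n^{-k-1/2}$, we have $\pm e\in(\eps'/4)K$. The rounded vector therefore lies in $\mathcal N$, and its inner product with $x$ is at least
\[
\left(\frac{1-\eps'/4}{1+\eps'/2}-\frac{\eps'}4\right)\ip xu\ge(1-\eps')\ip xu .
\]
This proves (\ref{support}).

Replacing the three factors of an optimal triple one at a time by means of (\ref{support}) gives a triple in $\mathcal N^3$ of value at least $(1-\eps')^3\OPT$. This proves (a). For (b), start from the last two factors of that triple. The first update attains at least the value of the triple, and later updates do not decrease it. \qed

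\subsection{Proof of Theorem \ref{thm:graph}}

We use the single-commodity case of the routing theorem of \citet{hhr}. For a connected graph, one can compute in polynomial time a laminar family $\mathcal F$ of $O(n)$ nonempty proper vertex sets with the following property. If $b\perp\iota$ and $|\sum_{i\in S}b_i|\le|\partial S|$ for all $S\in\mathcal F$, then $b=D^Tf$ for a flow $f$ with $\|f\|_\infty\le\alpha_0$, where $\alpha_0=O(\log^3n)$. (Their bound is $O(\log^2n\log\log n)$.)

Let $\bar 1_S$ be the centered indicator of $S$. Let $\mathcal A$ consist of $\pm\iota$ and the vectors
\[
\pm\frac{c\,\bar1_S}{|\partial S|\max(1,V_G)},\qquad S\in\mathcal F .
\]
Then $\mathcal A\subset K$. For $u\in K$ and $b$ as above, $\ip bu=\ip{f}{Du}\le\alpha_0c$. By the bipolar theorem in $\iota^\perp$, the centered part of $u$ lies in $\alpha_0c\,\mathrm{conv}\{\pm\bar1_S/|\partial S|:S\in\mathcal F\}$. Hence
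\[
K\subset\alpha\,\mathrm{conv}\,\mathcal A,\qquad\alpha=1+\alpha_0\max(1,V_G).
\]

We now follow the net method of \citet{brandao}. Define the seminorm $|u|_Y=\max_{a',a''\in\mathcal A}|\Y(u,a',a'')|$, which is at most $\OPT$ on $K$, and let $\tau=\eps/(9\alpha^2)$. Any $u\in K$ is the mean of a random element of $\alpha\mathcal A$. By Hoeffding's inequality and a union bound over the $O(n^2)$ pairs $(a',a'')$, some average $\tilde u$ of $t=O(\alpha^2\tau^{-2}\log n)$ elements of $\alpha\mathcal A$ satisfies $|u-\tilde u|_Y\le\tau\OPT$.

For each of the $n^{O(t)}$ such averages, solve the convex problem $\min_{u'\in K}|u'-\tilde u|_Y$ to additive accuracy $\tau\max_{a\in\mathcal A}|a|_Y\le\tau\OPT$. (If this maximum is zero, then $\Y=0$.) For every $u\in K$, the resulting list contains a $u'\in K$ with $|u-u'|_Y\le3\tau\OPT$. Consequently
\[
|\Y(u-u',v,w)|\le3\tau\alpha^2\OPT=\eps\,\OPT/3\qquad\text{for all }v,w\in K.
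\]
Build such a list for each mode and return the best triple. Since $t=O(\alpha^6\eps^{-2}\log n)$, the running time is as stated. \qed

\subsection{Encodings and the reduction}

All three lower bounds use the following notion. Let $0<A\le1$, $0<\theta<1$ and $C_0\ge1$. An \emph{$(m,N,A)$-encoding} of $K$, with constant $C_0$ and loss $\theta$, consists of linear maps $g:\R^n\to\R$ and $p_1,\dots,p_m:\R^n\to\R^N$ with three properties.
\begin{enumerate}
\item[(E1)] $|g|\le1$ on $K$.
\item[(E2)] For each $\sigma\in[N]^m$ there is $u_\sigma\in K$ such that $g(u_\sigma)\ge1-\theta A^2$ and, for all $i$, $p_i(u_\sigma)\ge0$ and $p_{i\sigma_i}(u_\sigma)\ge1-\theta$.
\item[(E3)] For each $u\in K$, with $\delta=1-g(u)$, there are probability vectors $\bar p_i$ and numbers $b_i,r_i\ge0$ such that
\[
\|p_i(u)-\bar p_i\|_1\le b_i+r_i,\qquad
\frac1m\sum_ib_i\le C_0\delta,\qquad
\frac1m\sum_ir_i^2\le\frac{C_0^2\delta}{A^2}.
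\]
\end{enumerate}
To verify (E3) we will use an elementary fact. If the negative part of $p\in\R^N$ has total mass $\nu$, then the $\ell_1$ distance from $p$ to the probability simplex is at most
\begin{equation}\label{simplex}
2\nu+\Big|\sum_ap_a-1\Big| .
\end{equation}
Indeed, one can delete the negative part and then correct the total mass.

\begin{lemma}\label{lem:reduction}
For every $C_0\ge1$ there is $\theta\in(0,1)$, depending only on $C_0,\Delta,\gamma$, with the following property. Suppose that we are given an $(m,N,A)$-encoding with constant $C_0$ and loss $\theta$, and an instance with $M$ edges, where
\begin{equation}\label{sizes}
\max(m,A^2m^2)\le M\le\frac{m\log_2N}{15}.
\end{equation}
Let $\eps=\theta A^2$. Then the tensor (\ref{hard}) below and a number $T\in[1,2]$ satisfy $\OPT\ge T$ if the instance has value $1$, and $\OPT\le T-8\eps$ if it has value at most $1-\gamma$.
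\end{lemma}

\begin{proof}
\emph{Grouping.} Each side of the instance has at most $M$ vertices. Split the left side into $m$ groups of size at most $2M/m$, so that each group meets at most $2\Delta M/m$ edges. Place the right vertices into $m$ groups one at a time. For each vertex, choose a group that currently has fewer than $4M/m$ vertices, and fewer than $8\Delta^2M/m^2$ edges to each left group adjacent to that vertex. The first requirement excludes at most $m/4$ groups and the second at most $\Delta\cdot m/(4\Delta)$, so a choice exists.

At the end, every group has at most $5M/m$ vertices, and any two groups are joined by at most $8\Delta^2M/m^2+\Delta$ edges. Let $\pi_{ij}$ be the fraction of all edges that join left group $i$ to right group $j$. With $\Lambda=9\Delta^2$, and using $A^2m^2\le M$,
\begin{equation}\label{pi}
\sum_j\pi_{ij}\le\frac\Lambda m,\qquad\sum_i\pi_{ij}\le\frac\Lambda m,\qquad\pi_{ij}\le\frac{\Lambda}{A^2m^2}.
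\end{equation}

Since $N\ge8^{5M/m}$, we can map $[N]$ onto the assignments of each group by reading binary digits. Let $R_{ij}(a,a')\in[0,\pi_{ij}]$ be the number of edges between groups $i$ and $j$ satisfied by the labels $a,a'$, divided by $M$. Put $R(p,p')=\sum_{i,j}p_i^TR_{ij}p_j'$. If all $p_i$ and $p'_j$ are probability vectors, then $R(p,p')$ is the expected fraction of edges satisfied by a random assignment. It therefore lies between $0$ and the value of the instance.

\emph{The tensor.} Set
\[
H=4\Lambda C_0^2,\quad\tau=\frac{\gamma}{2H^2},\quad\theta=\frac{\tau\gamma}{16},\quad\eta=\tau A^2,\quad T=1+\eta\Big(1-\frac\gamma4\Big),
\]
and define
\begin{equation}\label{hard}
\Y(u,v,w)=Q(u,v)\,\ip\iota w,\qquad Q(u,v)=g(u)g(v)+\eta\,R(p(u),p(v)).
\end{equation}
Since $\iota\in K$ and $K=-K$, we have $\OPT=\max_{u,v\in K}|Q(u,v)|$.

\emph{Value $1$.} Apply (E2) to the left and right labels of a satisfying assignment. This gives
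\[
\OPT\ge(1-\theta A^2)^2+\eta(1-\theta)^2\ge1+\eta-4\theta A^2=T.
\]

\emph{Value at most $1-\gamma$.} Let $u,v\in K$. Changing signs does not affect $|Q|$, so we may assume that $g(u),g(v)\ge0$. Let $\delta=1-\min(g(u),g(v))\in[0,1]$ and $x=\sqrt\delta/A\ge\delta$. Then $0\le g(u)g(v)\le1-A^2x^2$.

Take $\bar p_i,b_i,r_i$ from (E3) for $u$, use primes for $v$, and put $e_i=b_i+r_i$. By bilinearity,
\[
|R(p(u),p(v))-R(\bar p,\bar p')|\le\sum_{i,j}\pi_{ij}(e_i+e_j'+e_ie_j').
\]
By (\ref{pi}) and (E3), each of the two linear terms contributes at most $\Lambda C_0(\delta+x)\le2\Lambda C_0x$. The product term has four parts, and each is at most $\Lambda C_0^2x^2$:
\begin{align*}
\sum_{i,j}\pi_{ij}b_ib_j'&\le\frac{\Lambda}{A^2m^2}(mC_0\delta)^2=\Lambda C_0^2x^2\delta,\\
\sum_{i,j}\pi_{ij}r_ir_j'&\le\Big(\sum_{i,j}\pi_{ij}r_i^2\Big)^{1/2}\Big(\sum_{i,j}\pi_{ij}r_j'^2\Big)^{1/2}\le\Lambda C_0^2x^2,\\
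\sum_{i,j}\pi_{ij}b_ir_j'&\le\sum_ib_i\Big(\sum_j\pi_{ij}^2\Big)^{1/2}\|r'\|_2
\le mC_0\delta\cdot\frac{\Lambda}{Am^{3/2}}\cdot\sqrt m\,C_0x=\Lambda C_0^2x^2\sqrt\delta,
\end{align*}
and symmetrically for $r_ib_j'$. The total error is thus at most $H(x+x^2)$. Since $\tau H\le1/2$,
\[
|Q(u,v)|\le1+\eta(1-\gamma)+A^2\Big(\tau Hx-\frac{x^2}2\Big)
\le1+\eta(1-\gamma)+\frac{A^2\tau^2H^2}{2}=1+\eta\Big(1-\frac{3\gamma}4\Big).
\]
The right side equals $T-8\eps$.
\end{proof}

We may round the tensor (\ref{hard}) to a rational one with Frobenius error at most $\eps$, which changes each feasible objective value by at most $\eps$. An $\eps$-optimal triple for the rounded tensor has value at least $T-3\eps$ in the first case and at most $T-7\eps$ in the second. It therefore decides the instance.

\subsection{An encoding for trend filtering}

\begin{lemma}\label{lem:spline}
Let $\kappa=1/(4(k+3))$ and $C_1=(2/\kappa)^{k+1}$. There is $C_0$, depending only on $k$, such that the following holds for all $\theta\in(0,1)$ and $0<A\le1/C_1$. Suppose that
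\[
m=\big\lfloor\kappa(V/A)^{1/(k+1)}\big\rfloor\ge1,\qquad
h=\Big\lfloor\frac{n}{(k+3)m}\Big\rfloor\ge2k+4,\qquad
1\le N\le\frac{\theta h}{C_1^2}.
\]
Then $K$ has an $(m,N,A)$-encoding with constant $C_0$ and loss $\theta$.
\end{lemma}

\begin{proof}
Divide the first $(k+3)hm$ coordinates into $m$ blocks of length $(k+3)h$, and let $t_i=(i-1)(k+3)h+h$. Note that $N\le h/4$.

Let $\mathsf B$ be the discrete B-spline obtained by convolving $k+1$ copies of the indicator of $\{0,\dots,h-1\}$. Its generating function is $((1-y^h)/(1-y))^{k+1}$. Hence its difference of order $k+1$ equals $(-1)^j\binom{k+1}j$ at $jh$, for $j=0,\dots,k+1$, and vanishes elsewhere. By Young's inequality,
\begin{equation}\label{young}
\|\mathsf B\|_2\le h^{k+1/2},\qquad\|\mathsf B-\mathsf B(\cdot-a)\|_2\le\sqrt{2a}\,h^k\quad(a\ge0).
\end{equation}

Put $\alpha=c/(2^{k+1}m)$ and $W=\alpha\sqrt m\,h^{k+1/2}$. Since $1/(2(k+3)m)\le h/n\le1/m$, we have $\kappa^{k+1}V/m^{k+1}\le W\le V/m^{k+1}$. The choice of $m$ then gives
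\[
A\le W\le C_1A\le1.
\]
For $\sigma\in[N]^m$ define
\[
u_\sigma=\alpha\sum_{i=1}^m\mathsf B(\cdot-t_i-\sigma_i)+\mu\iota .
\]
The $i$th bump and all of its knots lie in block $i$. The sum of the bumps has norm at most $W\le1$, and neither its norm nor its inner product with $\iota$ depends on $\sigma$. So one value of $\mu\ge0$ makes every $u_\sigma$ a unit vector. Also $\|Du_\sigma\|_1=c$, and therefore $u_\sigma\in K$.

Let $u^\circ$ be the vector $u_\sigma$ with $\sigma=(1,\dots,1)$. Let $\xi_t=(-1)^j$ on the window $t_i+jh+[N]$, for $i\in[m]$ and $0\le j\le k+1$, and let $\xi_t=0$ outside these windows. Define
\[
g(u)=\frac12\ip{u^\circ}u+\frac1{2c}\ip\xi{Du},\qquad p_{ia}(u)=\frac{(Du)_{t_i+a}}\alpha .
\]
Property (E1) is immediate. For (E2), note that $p_i(u_\sigma)$ is the indicator of $\sigma_i$ and that $\ip\xi{Du_\sigma}=c$. By (\ref{young}),
\[
1-g(u_\sigma)=\tfrac14\|u_\sigma-u^\circ\|_2^2\le\frac{W^2N}{2h}\le\theta A^2 .
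\]

For (E3), let $u\in K$, $\delta=1-g(u)$ and $z=Du/\alpha$. Let $\omega_i$ be the sum over block $i$ of the nonnegative numbers $|z_t|-\xi_tz_t$. Each of the two terms of $g(u)$ is at most $1/2$, and so each is at least $1/2-\delta$. It follows that
\begin{equation}\label{deficit}
\|u-u^\circ\|_2^2\le4\delta,\qquad\sum_i\omega_i\le\frac{2\delta c}\alpha=2^{k+2}m\delta .
\end{equation}
The negative part of $p_i(u)$ has mass at most $\omega_i/2$. By (\ref{simplex}), it remains to control the sum of the entries of $p_i(u)$.

Fix a smooth function $\varphi:\R\to[0,1]$ that equals $1$ on $[0,1/4]$ and vanishes outside $(-1/2,1/2)$. Let $\Phi=\|\varphi^{(k+1)}\|_\infty$ and $\varphi_i(t)=\varphi((t-t_i)/h)$. The support of $\varphi_i$ lies in block $i$ and in $\{k+2,\dots,n\}$. The only window that it meets is $t_i+[N]$, where $\varphi_i=1$. Therefore
\[
\Big|\ip{\varphi_i}z-\sum_ap_{ia}(u)\Big|\le\omega_i,\qquad\ip{\varphi_i}{Du^\circ/\alpha}=1,
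\]
and so
\[
\Big|\sum_ap_{ia}(u)-1\Big|\le\omega_i+r_i,\qquad r_i=\frac{|\ip{D^T\varphi_i}{u-u^\circ}|}\alpha .
\]
Since $h\ge2k+4$, the vector $D^T\varphi_i$ is supported in block $i$. It has at most $2h$ nonzero entries, each of size at most $\Phi h^{-k-1}$. The blocks are disjoint, so Cauchy--Schwarz and (\ref{deficit}) give
\[
\sum_ir_i^2\le\frac{2\Phi^2}{\alpha^2h^{2k+1}}\cdot4\delta=\frac{8\Phi^2m\delta}{W^2}\le\frac{8\Phi^2m\delta}{A^2}.
\]
Thus (E3) holds with $b_i=2\omega_i$ and $C_0=\max(2^{k+3},\lceil3\Phi\rceil)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take $C_0$ from Lemma \ref{lem:spline}, and then $\theta$ from Lemma \ref{lem:reduction}. Put $\eps_0=\theta/C_1^2$ and $A=\sqrt{\eps/\theta}$. The number of bumps is
\[
m=\lfloor\kappa's\rfloor,\qquad\kappa'=\kappa\,\theta^{1/(2k+2)}.
\]
If $s\ge1/\kappa'$, then $m\ge1$ and $s\le2m/\kappa'$. In both cases of the theorem $m=O(\sqrt n)$. Hence, for all large $n$, Lemma \ref{lem:spline} applies with $N=\lceil n^{1/3}\rceil$.

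Given an instance with $M$ edges, choose the least $n$ for which $m\log_2n\ge45M$. The ratio of consecutive values of $m\log_2n$ tends to $1$, so $m\log_2n\le46M$ for large $M$. The right inequality in (\ref{sizes}) holds by the choice of $n$. In case (i), the left inequality holds for large $M$ because $m$ and $A$ are constant. In case (ii) it holds because $m\le46M/\log_2n$ and $A^2m=O(\eps s)\to0$.

The encoding is explicit. The rounded tensor (\ref{hard}) has $O(\log n)$-bit entries, does not depend on the third index, and can be built in time $O(n^{C_2})$ with $C_2$ depending only on $k$. Let $a=\delta_0\kappa'/200$ and $s_0=\max(1/\kappa',C_2/a)$. In case (ii), $s\ge s_0$ and $\eps\le\eps_0$ for large $n$. An algorithm with running time $O(n^{as})$ would then decide the instance in time $O(n^{2as})$. Since
\[
2as\log_2n\le\frac{4a}{\kappa'}\,m\log_2n\le\frac{184\,a}{\kappa'}M<\delta_0M,
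\]
this contradicts Gap-ETH. \qed

\subsection{Proof of Theorem \ref{thm:restart}}

In this example, the first factor selects one of many linear functions of the second. One of these functions is the best, and it depends on a random $\sigma$. The others do not depend on $\sigma$, and at any given point they almost always hide it.

Take $C_0$ from Lemma \ref{lem:spline}, and set
\[
\tau=\frac1{128C_0^2},\quad\theta=\frac\tau{16},\quad\eps_0=\frac{\theta}{C_1^2},\quad A=\sqrt{\eps/\theta},\quad\eta=\tau A^2=16\eps .
\]
As before $m=\lfloor\kappa's\rfloor$, now with this value of $\theta$. We take $s_0=16/\kappa'$, so that $m\ge16$. For large $n$, Lemma \ref{lem:spline} gives an encoding with $N=\lfloor n^{1/5}\rfloor$. Let $d=\lfloor m/16\rfloor$.

\emph{The linear functions.} Let $\mathcal X$ be a four-wise independent family of at most $16N^4$ vectors in $\{\pm1\}^N$. One is obtained by taking one bit of the values of all polynomials of degree at most three over a field of characteristic two with between $N$ and $2N$ elements. For uniform $\chi\in\mathcal X$ and $y\in\R^N$, we have $\mathrm E\ip\chi y^2=\|y\|_2^2$ and $\mathrm E\ip\chi y^4\le3\|y\|_2^4$. As in \citet{berger}, H\"older's inequality gives
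\begin{equation}\label{khin}
\mathrm E|\ip\chi y|\ge\|y\|_2/\sqrt3 .
\end{equation}
Let $t=1,\dots,J$ index the pairs $(\chi,\zeta)$, where $\chi\in\mathcal X$ and $\zeta\in\{0,\pm1\}^m$ has exactly $d$ nonzero entries. Then $J=O(n^{4/5})$. Draw $\sigma$ uniformly from $[N]^m$ and define
\[
L_0(v)=g(v)+\frac\eta m\sum_ip_{i\sigma_i}(v),\qquad
L_t(v)=\Big(1+\frac\eta8\Big)g(v)+\frac{4\eta}m\sum_i\zeta_i\ip\chi{p_i(v)}\quad(t\ge1).
\]
By (E2), $L_0(u_\sigma)\ge1+\eta-2\theta A^2=1+7\eta/8$.

To bound $|L_t(v)|$ for $t\ge1$ and $v\in K$, we may assume that $g(v)\ge0$. Put $x=\sqrt{1-g(v)}/A$. By (E3),
\begin{equation}\label{trap}
|L_t(v)|\le1-A^2x^2+\frac\eta8+\eta\Big(\frac14+8C_0x\Big)\le1+\eta\Big(\frac38+16\tau C_0^2\Big)=1+\frac\eta2 .
\end{equation}

\emph{The tensor.} For $t=0,\dots,J$ and large $n$, let
\[
f_t(u)=\frac1c\sum_{j=0}^{k+1}(-1)^j(Du)_{(t+1)(k+2)+j}.
\]
These sums use disjoint entries of $Du$, so $\sum_t|f_t(u)|\le1$ on $K$. The vector whose only nonzero entry is $c/2^{k+1}$, at position $(t+1)(k+2)$, lies in $K$ for large $n$ and has $f_t=1$. Thus $(f_0,\dots,f_J)$ maps $K$ onto the unit $\ell_1$ ball. Define
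\[
\Y(u,v,w)=\ip\iota w\sum_{t=0}^Jf_t(u)L_t(v),
\]
and let $\Y'$ be the same tensor without the term $t=0$. Then $\Y'$ does not depend on $\sigma$. By (\ref{trap}), its objective is at most $1+\eta/2$ on $K^3$. For $\Y$, on the other hand, $(1-\eps)\OPT\ge1+3\eta/4$.

\emph{The term $t=0$ is rarely selected.} Fix any $v\in\R^n$ that does not depend on $\sigma$. Let $Z$ be the sum of the $d$ largest of the numbers $\|p_i(v)\|_2$. Choosing the support and signs of $\zeta$ suitably and using (\ref{khin}), we obtain
\begin{equation}\label{mask}
\max_{t\ge1}|L_t(v)|\ge\Big(1+\frac\eta8\Big)|g(v)|+\frac{4\eta Z}{\sqrt3\,m}.
\end{equation}
Call $i$ \emph{heavy} if $|p_{i\sigma_i}(v)|>N^{-1/4}\|p_i(v)\|_2$. These events are independent, and each has probability at most $N^{-1/2}$. Call $v$ \emph{exceptional} if more than $d$ indices are heavy. This has probability at most $2^mN^{-m/32}$, which is at most $n^{-m/200}$ for large $n$.

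If $v$ is not exceptional, then for large $n$,
\[
\sum_i|p_{i\sigma_i}(v)|\le Z+N^{-1/4}\frac mdZ\le2Z,\qquad\text{so}\qquad|L_0(v)|\le|g(v)|+\frac{2\eta Z}m .
\]
Compare this with (\ref{mask}). Either $|L_0(v)|<\max_{t\ge1}|L_t(v)|$, or $g(v)=Z=0$ and all of $L_0(v),\dots,L_J(v)$ vanish. In both cases, and for every $w$, the update of $u$ has the same set of maximizers for $\Y$ as for $\Y'$, and it returns a vector with $f_0(u)=0$. The updates of $v$ and $w$ that follow are then also the same for the two tensors, and so is the objective value.

Condition on the starting pairs, and run the algorithm on $\Y'$. At most $n^{2as}$ vectors $v$ occur at the beginning of a sweep, and none of them depends on $\sigma$. If none is exceptional, then by induction the runs on $\Y$ are identical to these runs, and every sweep ends with value at most $1+\eta/2<(1-\eps)\OPT$. The probability that one is exceptional is at most $n^{2as-m/200}$. Since $m\ge\kappa's/2$, this is at most $n^{-as}$ for $a=\kappa'/1200$. \qed

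\subsection{Proof of Theorem \ref{thm:grid}}

Let $\bar c=\max(1,c^2)$ and $C_0=28\bar c$, and take $\theta$ from Lemma \ref{lem:reduction}. Given an instance with $M$ edges, where $M$ is large, set
\[
m=\lfloor\sqrt M\rfloor,\quad N=2^{\lceil15M/m\rceil},\quad\ell=mN\lceil1/\theta\rceil,\quad n=\ell^2,\quad y_0=\lfloor\ell/(3\bar c)\rfloor .
\]
Then (\ref{sizes}) holds with $A=1$. Also $N\le y_0$ and $\ell/y_0\le6\bar c$. We construct an $(m,N,1)$-encoding with constant $C_0$ and loss $\theta$.

Write the vertices as $(x,y)\in[\ell]^2$, and split the columns into $m$ consecutive blocks $X_1,\dots,X_m$ of equal width. For $a\in[N]$, let $z_{xa}=u(x,y_0+a)-u(x,y_0+a+1)$. We call the corresponding vertical edges the \emph{strip}. Define
\[
g(u)=\frac1c\sum_{x,a}z_{xa},\qquad p_{ia}(u)=\frac mc\sum_{x\in X_i}z_{xa}.
\]
Property (E1) is clear.

For (E2), let $u_\sigma$ be $c/((1+\theta)\ell)$ times the indicator of $\bigcup_i\{(x,y):x\in X_i,\ y\le y_0+\sigma_i\}$. This set has at most $\ell+mN\le(1+\theta)\ell$ boundary edges and at most $2\ell y_0$ vertices. Hence $\|Du_\sigma\|_1\le c$ and $\|u_\sigma\|_2^2\le2c^2y_0/\ell\le1$. Moreover $g(u_\sigma)=p_{i\sigma_i}(u_\sigma)=1/(1+\theta)\ge1-\theta$, and the other entries of $p_i(u_\sigma)$ vanish.

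For (E3), let $u\in K$ and $\delta=1-g(u)$. The total variation of $u$ off the strip, plus twice the negative mass of the $z_{xa}$, equals $\|Du\|_1-cg(u)\le c\delta$. There are at least $y_0$ rows on each side of the strip. So we can choose rows $y_-\le y_0+1$ and $y_+\ge y_0+N+1$ along each of which $u$ has variation at most $c\delta/y_0$.

Let $F=u(1,y_-)-u(1,y_+)$ and $F_x=\sum_az_{xa}=u(x,y_0+1)-u(x,y_0+N+1)$. Moving along column $x$ to these two rows, and then along the rows to the first column, gives
\[
\sum_x|F_x-F|\le Ec\delta,\qquad E=\frac{2\ell}{y_0}+1 .
\]
Since $\sum_xF_x=c(1-\delta)$, we get $|\ell F-c|\le(E+1)c\delta$, and hence $\sum_x|F_x-c/\ell|\le(2E+1)c\delta$. Therefore
\[
\frac1m\sum_i\Big|\sum_ap_{ia}(u)-1\Big|\le(2E+1)\delta .
\]
Twice the negative mass of $p_i(u)$, averaged over $i$, is at most $\delta$. By (\ref{simplex}), property (E3) holds with $r_i=0$ and constant $2E+2\le28\bar c$.

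By Lemma \ref{lem:reduction}, an $\eps$-optimal triple with $\eps=\theta$ decides the instance. The tensor is built in time polynomial in $n$, and $\log_2n=O(\sqrt M)$. An algorithm with running time $O(n^{a\log n})$ would thus decide the instance in time $2^{O(aM)+O(\sqrt M)}$. For small enough $a$ this contradicts Gap-ETH. \qed

\end{document}
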